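# How Costly Must Forcing Be? Bounds on Equilibrium Selection with Planned Actions and Scouting

Claude

*Autonomous unpublished manuscript*

***Abstract:*** *Kuhle (2026) studies Stag Hunts with payoffs $a>d>b>c>0$ in which trembling players scout each other's preparations and can veto their execution. As scouting becomes precise and revisions cheap, the payoff-dominant outcome is selected if overriding a veto costs more than $d$. We show that a cost of $d-c$ suffices and that, for rare trembles, the exact threshold for stationary equilibria is $d-b$. Our main result is that history dependence raises the threshold. If trembles are rare, signals are equally precise, and players can randomize over forcing, selection fails at every cost below $\tau^\ast=\sqrt{(a-b)(a-c)}-(a-d)$. This bound is exact when scouting is perfect and vetoes are public and sincere. With noisy private signals and rare trembles, costs between $\tau^\ast$ and $d-c$ remain open.*

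## 1 Introduction

A veto protects a player only as long as his opponent does not override it. A hunter who arrives with stag gear can wait for a like-minded partner, unless a partner with a hare net pays to start the hunt at once.

Kuhle (2026) shows that such waiting selects the payoff-dominant outcome if the cost $\tau$ of forcing execution exceeds $d$, the payoff from hunting hare against a stag hunter. He gives a counterexample for a small cost and leaves the range in between open. We ask how far the condition $\tau>d$ can be relaxed.

A natural guess is $\tau>d-b$, where $b$ is the payoff from hunting hare together. Above this cost, forcing a mismatch pays less than the safe outcome that it is meant to protect. For rare trembles, the guess is correct for stationary equilibria and wrong in general. A player may force because he would otherwise face a long wait, during which his opponent refuses to hunt hare and exploits his mistakes. We construct such equilibria, with noisy private signals and randomized forcing, for every cost between $d-b$ and

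$$\tau^\ast:=\sqrt{(a-b)(a-c)}-(a-d)\ \in\ (d-b,\ d-c).$$

The table lists the critical costs as trembles become rare.

| Scouting | Equilibria | Critical cost |
|---|---|---|
| Noisy and private | Stationary | $d-b$ |
| Noisy and private | All | Between $\tau^\ast$ and $d-c$ |
| Perfect, with public vetoes | Sincere | $\tau^\ast$ |
| Perfect, with public vetoes | All | $d-c$ |

Kuhle's counterexample has $(a,d,b,c)=(4,\,3,\,2.9,\,0.1)$ and $\tau=0.01$. For these payoffs, $d-b=0.1$, while $\tau^\ast\approx1.07$.

*Organization:* Section 2 discusses earlier work, and Section 3 states the model. Section 4 lowers the sufficient cost, and Section 5 treats stationary equilibria. Section 6 presents the main construction. Section 7 gives the exact thresholds under perfect scouting, and Section 8 concludes.

## 2 Related Literature

The model and the screening argument are due to Kuhle (2026), who builds on Kuhle (2024). To our knowledge, his Propositions 6 and 7 and Remarks 4 and 5 are the only earlier results on forcing costs in this model. In Kalai (1981) and Calcagno et al. (2014), being locked into a prepared action helps players cooperate. Forcing also locks in the opponent, and it works against cooperation.

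The idea that a costly threat is made credible by a worse continuation equilibrium comes from bargaining, in particular from Avery and Zemsky (1994) and Ponsati and Sákovics (1998). Here the punisher must in addition be willing to veto the safe outcome, and this constraint produces $\tau^\ast$. Our sincerity requirement is a version of the stage-undominated voting of Baron and Kalai (1993).

Noise makes a deviation from a pure action look like a false signal (Bagwell, 1995), a problem that mixing can overcome (van Damme and Hurkens, 1997). We use three tools from repeated games with private monitoring: indifference conditional on the opponent's state (Piccione, 2002; Ely and Välimäki, 2002), bounded recall to keep beliefs aligned (Mailath and Morris, 2002), and the passage from Nash equilibrium to sequential rationality under full support (Sekiguchi, 1997). Some vetoes in our construction matter only after a false signal, and these require a separate argument.

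## 3 Stag Hunt with Scouting and Forcing

Two players choose between Stag $A$ and Hare $B$, where $a>d>b>c>0$:

| | $A$ | $B$ |
|---|---|---|
| $A$ | $a,a$ | $c,d$ |
| $B$ | $d,c$ | $b,b$ |

Each iteration has three stages.

1. *Preparation.* The players simultaneously prepare $A$ or $B$.
2. *Scouting.* Each player privately sees a signal $\hat A$ or $\hat B$ of the other's preparation. The signals are independent and are correct with probabilities $p,q\in(1/2,1)$.
3. *Execution.* Each player *revises*, *executes*, or *forces*. Plans are carried out if both execute or at least one forces. A player who forces pays $\tau>0$. If plans are not carried out, a new iteration begins.

Each revision discounts payoffs by $\delta\in(0,1)$, and endless revision pays zero. In each iteration, each player independently *trembles* with probability $\varepsilon\in(0,1)$. A trembling player prepares $A$, executes after $\hat A$, and revises after $\hat B$. A player *screens* if he behaves in this way in every iteration.

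Strategies may depend on a player's own past preparations, signals, and Stage-3 choices. Stationary strategies ignore the past. Equilibrium means Perfect Bayesian Equilibrium in behavior strategies. In particular, we allow randomization in Stage 3, whereas Kuhle's definition lists deterministic Stage-3 choices. His selection proof and ours cover both cases, but our main construction uses randomization.

**Definition 1.** Fix $\varepsilon$, $\tau$, and a class of equilibria. Selection *holds* if the probability of ending in $(A,A)$ tends to one, uniformly over the class, as $p,q,\delta\to1$. Selection *fails* if, for some $(p,q,\delta)$ arbitrarily close to $(1,1,1)$, the class contains an equilibrium in which this probability is at most $1-(1-\varepsilon)^2$.

Throughout, we write

$$g:=d-\tau,\qquad m:=\varepsilon a+(1-\varepsilon)c.$$

Thus $g$ is the net payoff from forcing a mismatch after preparing $B$. A pair such as $(B,\hat A)$ denotes a player's own preparation and signal.

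## 4 Costs That Suffice

Part (ii) of the following lemma is Kuhle's screening bound.

**Lemma 1 (Screening).** *As $p,q,\delta\to1$, the following hold uniformly over histories and strategies of the opponent.*

*(i) Screening yields at least $m-o(1)$.*

*(ii) If the opponent never forces after preparing $B$, screening yields $a-o(1)$. An equilibrium in which some player never forces after preparing $B$ therefore ends in $(A,A)$ with probability $1-o(1)$.*

*Proof.* Let $L$ be the infimum of the screening payoff, and let $\eta:=\varepsilon pq$. In each iteration, $(A,A)$ is executed with probability at least $\eta$, and every execution pays the screening player at least $c$. Hence

$$L\ge\eta a+(1-\eta)\min\{c,\delta L\}.$$

If $\delta L<c$, this gives $L\ge\eta a/(1-\delta+\delta\eta)\to a$, a contradiction. So $L\ge\eta a+(1-\eta)c\to m$.

In (ii), a mismatch is executed only after a false signal. Hence $L\ge\eta a+(\min\{p,q\}-\eta)\delta L$, and $L\to a$. The last claim follows because every outcome other than $(A,A)$ pays at most $d$. ∎

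**Proposition 1 (Sufficient Cost).** *If $\tau>d-m$, selection holds among all equilibria. In particular, $\tau\ge d-c$ suffices for every $\varepsilon$.*

*Proof.* For a player who prepared $B$, compare forcing with revising and then screening. If the opponent forces, revising saves $\tau$. Otherwise, forcing yields at most $g<m$, while revising yields at least $m-o(1)$. So he never forces, and Lemma 1(ii) applies. ∎

## 5 Stationary Equilibria

For $\ell>g$, define

$$\theta(\ell):=\min_{x\in[0,1]}\max\{xa+(1-x)c,\ xg+(1-x)\ell\}.$$

The maximum is continuous in $x$ and exceeds $g$ at every $x$, so $\theta(\ell)>g$.

**Proposition 2 (Stationary Threshold).** *Among stationary equilibria:*

*(i) selection fails if $\tau\le d-b$ and $\tau<d-m$;*

*(ii) if $\tau>d-b$, selection holds for all sufficiently small $\varepsilon$.*

*Proof.* (i) Here $g\ge b$ and $g>m$. Let both players prepare $B$, force after $\hat A$, execute after $\hat B$, and act optimally after preparing $A$. If some player strictly prefers to revise after $(B,\hat B)$, let exactly one such player do so. This raises his payoff, so he continues to prefer revising.

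As $p,q,\delta\to1$, both payoffs tend to the unique solution of

$$W=\varepsilon m+(1-\varepsilon)\big[\varepsilon g+(1-\varepsilon)\max\{b,W\}\big],$$

which satisfies $m<W<g$. Preparing $A$ yields $m$ in the limit and is strictly worse than preparing $B$. Forcing is strictly optimal after $\hat A$, since $g>W$, and strictly suboptimal after $\hat B$. If one player revises after $\hat B$, the other's consent matters only against a trembler, and it is optimal because $d>W$. The profile is thus an equilibrium. It ends in $(A,A)$ with probability at most $\varepsilon/(2-\varepsilon)+o(1)$.

(ii) Here $g<b$. Let $W_1,W_2$ be the payoffs in a stationary equilibrium. If $\delta W_j>g$ for some $j$, Player $j$ never forces after preparing $B$, and Lemma 1(ii) applies.

Suppose instead that $\delta W_1,\delta W_2\le g$. A player who prepared $B$ then never revises, because his consent is decisive with positive probability and yields at least $b$. For precise signals, nobody revises after $(A,\hat A)$ either. Executing instead gains at least $a-g$ with probability at least $\varepsilon pq$, and it can lose only after a false signal.

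Let $x$ be the probability that Player $i$'s opponent prepares $A$. By Lemma 1(i), $\delta W_i>c$. Acting like a trembler for one iteration therefore yields at least $xa+(1-x)c-o(1)$. Preparing $B$, forcing after $\hat A$, and executing after $\hat B$ yields $xg+(1-x)b-o(1)$. Hence

$$W_i\ge\varepsilon c+(1-\varepsilon)\theta(b)-o(1).$$

For small $\varepsilon$, this contradicts $\delta W_i\le g$. ∎

**Remark 1 (Frequent Trembles).** If $b\le m<d$, Propositions 1 and 2(i) show that $d-m$ is the exact threshold among all equilibria.

## 6 Countdown Equilibria

When trembles are rare, the safe outcome survives beyond the stationary threshold.

**Proposition 3 (Survival of the Safe Outcome).** *Let $d-b<\tau<\tau^\ast$, and let $\varepsilon$ be sufficiently small. For all $p=q$ and $\delta$ sufficiently close to one, there is an equilibrium, with randomized forcing, in which play ends in $(B,B)$ in the first iteration unless a player trembles.*

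The proof is in Appendix A. Together with Proposition 2(i), it shows that for every $\tau<\tau^\ast$, selection fails once $\varepsilon$ is small enough.

The equilibrium works as follows. If a player prepares $A$ and his opponent does not force the mismatch, the first player becomes *tough* and the second becomes *soft*. A countdown of order $1/\varepsilon$ iterations begins, at the end of which both prepare $A$. Until then, both prepare $B$, and the tough player vetoes $(B,B)$. He also forces the soft player's trembles with substantial probability, whereas the soft player rarely forces. Any mismatch that is not forced restarts the countdown and reassigns the roles.

To see where $\tau^\ast$ comes from, suppose that the tough player always forces and the soft player never does. Play then ends in $(A,A)$ with some probability $P$, and otherwise in a mismatch forced by the tough player. Forcing is worthwhile only if becoming soft pays at most $g$. The veto is credible only if being tough pays at least $b$. Thus

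$$Pa+(1-P)c\le g,\qquad Pa+(1-P)g\ge b.$$

These conditions are compatible exactly when $(a-g)^2\le(a-b)(a-c)$, that is, when $\tau\le\tau^\ast$.

## 7 Perfect Scouting

In the *perfect-scouting game*, $p=q=1$ and Stage-3 choices are observed after each revision. Histories are then public, and Definition 1 applies with $\delta\to1$.

An equilibrium is *sincere* if players choose between executing and revising as though they were decisive. That is, supposing that his opponent executes, a player executes only if he weakly prefers execution, and revises only if he weakly prefers the revision. This excludes vetoes that are cast only because the opponent vetoes too.

**Proposition 4 (Exact Thresholds).** *In the perfect-scouting game:*

*(i) Fix $\tau\ne\tau^\ast$, and let $\varepsilon$ be sufficiently small. Among sincere equilibria, selection holds if $\tau>\tau^\ast$ and fails if $\tau<\tau^\ast$.*

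*(ii) Among all equilibria, selection holds if $\tau>d-m$ and fails if $\tau<d-m$.*

*Proof.* Appendix B gives the equilibria for which selection fails. The proofs of Lemma 1 and Proposition 1 apply unchanged, which gives selection for $\tau>d-m$. It remains to treat sincere equilibria with $\tau>\tau^\ast$ and $g>c$. Put

$$\lambda:=\frac{a-c}{a-g}>1,\qquad \ell:=a-\lambda(a-b).$$

Then $\ell<b$, and $\tau>\tau^\ast$ is equivalent to $\ell>g$.

*Outcomes.* At $(A,A)$, no sincere player revises, so nobody forces. At a mismatch, Lemma 1(i) shows that, for $\delta$ near one, a revision is worth more than $c$ to the player who prepared $A$. He therefore revises. So mismatches are executed only by force, with payoffs $c$ and $g$.

Fix Player $i$ and his opponent $j$. The inequality

$$a-u_i\le\lambda(a-u_j)\tag{1}$$

holds whenever $u_j\le u_i\le a$, and it holds at $(u_i,u_j)=(c,g)$. It thus holds at $(0,0)$ and at every possible terminal payoff, except perhaps at $e:=(b-\tau,b)$, where $i$ alone forces $(B,B)$.

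Both players tremble with probability $\varepsilon^2$. Hence every discounted continuation payoff has the form $w=\kappa e+(1-\kappa)z$, where $\kappa<1$ and $z$ satisfies (1).

*Vetoes.* Suppose that $i$ executes at $(B,B)$ and that $j$ revises with positive probability. By sincerity, the resulting continuation has $w_j\ge b$. Then $z_j\ge b$, so $z_i\ge\ell$ by (1), and

$$w_i\ge\kappa(b-\tau)+(1-\kappa)\ell>b-\tau.$$

Executing at $(B,B)$ is therefore strictly better than forcing, at every history. So $e$ never occurs, $\kappa=0$, and executing at $(B,B)$ secures at least $\ell$.

*Payoffs.* At any history, let $x$ be the probability that $j$ prepares $A$. Player $i$ obtains at least $xa+(1-x)c$ from $A$, and at least $xg+(1-x)\ell$ from $B$. His continuation payoff is thus at least $\varepsilon c+(1-\varepsilon)\theta(\ell)$, which exceeds $g/\delta$ for small $\varepsilon$ and $\delta$ near one. He never forces after preparing $B$, and Lemma 1(ii) applies. ∎

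## 8 Discussion

Stationary equilibria understate how costly forcing must be. As $d$ approaches $b$, the stationary threshold vanishes, while $\tau^\ast$ stays positive. Forcing can then be sustained by the fear of becoming the soft player, even though it pays less than the safe outcome.

We have not determined the exact threshold for noisy private signals and rare trembles, which lies in $[\tau^\ast,d-c]$. The proof of Proposition 4 does not settle it. With private histories, a player who is mistaken about his opponent's state may consent to a mismatch, and the continuation that justifies a veto need not be one that the opponent can secure.

## Appendix A: Proof of Proposition 3

Here $c<g<b$ and $(a-g)^2<(a-b)(a-c)$. Write $\nu:=1-p=1-q$.

### Step 1: Parameters

Choose $P$ with

$$\frac{b-g}{a-g}<P<\frac{g-c}{a-c}.$$

Let $\zeta:=P/(2-P)$, and choose integers $K=K(\varepsilon)$ with $(1-\varepsilon)^{2K}\to\zeta$ as $\varepsilon\to0$. Define

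$$F_y(v):=\varepsilon^2a+\varepsilon(1-\varepsilon)(g+y)+(1-\varepsilon)^2v.$$

This is a player's undiscounted payoff when both intend to prepare $B$, his own tremble pays $y$, the opponent's tremble pays $g$, and $(B,B)$ pays $v$. For small $\gamma\ge0$, the following equations determine $T_0$, $H$, $X$, and $f$:

$$T_0=F_H^K(a),\quad H=\gamma c+(1-\gamma)T_0,\quad g=F_X^K(a),\quad X=fc+(1-f)T_0.$$

As $\varepsilon\to0$, we have $F_y^K(v)\to\zeta v+(1-\zeta)(g+y)/2$. For $\gamma=0$, the limits are

$$T_0=H=g+P(a-g)>b,\qquad X=\frac{g-Pa}{1-P}\in(c,g).$$

Take $P$ close to its lower bound, so that $H$ is close to $b$, and then take $\gamma>0$ small. The limits satisfy

$$c<X<g<b<H<T_0<d,\qquad g+\tfrac{1+\zeta}{2}(H-g)<b.\tag{2}$$

In particular, $0<\gamma<f<1$. For $0\le k\le K$, put

$$T_k:=F_H^{K-k}(a),\quad S_k:=F_X^{K-k}(a),\quad Y_k:=F_H^{K-k}\big(\varepsilon a+(1-\varepsilon)H\big).$$

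For any fixed integer $M$, we have $Y_{K-M}\to H>b$ and $Y_M\to g+\frac{1+\zeta}{2}(H-g)<b$. Fix $M$ large, and then $\varepsilon$ small, so that (2) holds, $Y_M<b<Y_{K-M}$, and

$$\varepsilon a+(1-\varepsilon)H<T_0,\quad \varepsilon a+(1-\varepsilon)X<g,\quad \varepsilon a+(1-\varepsilon)g<b,\tag{3}$$

$$M(1-\varepsilon)^{2K+2}(1-f)^2(Y_{K-M}-b)>a.\tag{4}$$

All three sequences increase in $k$. Each $Y_k$ is strictly decreasing in $\gamma$, so after an arbitrarily small change of $\gamma$, none equals $b$. There is then an $N$ with

$$M\le N<K-M,\qquad F_H(b)<Y_N<b<Y_{N+1}.\tag{5}$$

These parameters are now fixed. Below, $O(\cdot)$ and $o(\cdot)$ refer to $(\nu,\delta)\to(0,1)$ and are uniform over histories.

### Step 2: Strategies

Both players use the same automaton. A private state $(R,k)$ consists of a role and a counter. The role is tough ($T$), soft ($S$), or initial ($I$). Both players start in $(I,-1)$, and all other states have $0\le k\le K$.

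A player who does not tremble prepares $B$ if $k<K$, and $A$ if $k=K$. Whether or not he trembles, he continues as follows.

| Preparation and signal | Stage-3 choice | Next state |
|---|---|---|
| $(A,\hat A)$ | Execute | $(S,0)$ |
| $(A,\hat B)$ | Revise | $(T,0)$ |
| $(B,\hat A)$ | Force with probability $\gamma$ if $R=S$ and $f$ if $R\ne S$; otherwise execute | $(S,0)$ |
| $(B,\hat B)$ | Execute if $R\ne T$ and $k<N$; otherwise revise | $(R,k+1)$ |

We make one adjustment. A player who enters $(T,0)$ from the role-counter pair $s$ forces with probability $f_s$ instead of $f$ in that one iteration. We call this copy of the state $(T,0)_s$.

### Step 3: Indifference about forcing

Let $V(r,s)$ be a player's payoff in state $r$ against an opponent in state $s$, if he follows the automaton except that he always forces after $(B,\hat A)$. Every iteration ends the game with probability at least $\varepsilon^2p^2$. So $V$ solves an invertible finite linear system and is smooth in $(\nu,\delta,(f_s))$, including at $\nu=0$, $\delta=1$.

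Let $x_s\in\{\varepsilon,1\}$ be the probability that an opponent in $s$ prepares $A$. Let $\rho_s\in\{0,1\}$ indicate whether he revises after $(B,\hat B)$, and let $s^+$ be his next state in that case. Conditional on $s$, forcing and executing after $(B,\hat A)$ are equally good if

$$x_sp^2\big[d-\delta V((S,0),(T,0)_s)\big]+(1-x_s)\rho_s\nu p\big[b-\delta V((S,0),s^+)\big]=\tau\big[x_sp+(1-x_s)\nu\big].\tag{6}$$

The second term is absent at counter $K$. The opponent's current forcing probability does not enter this comparison, so there is one equation for each role-counter pair $s$.

At $(\nu,\delta)=(0,1)$, equation (6) reads $V((S,0),(T,0)_s)=g$. With correct signals, the opponent never re-enters $(T,0)$ against a player who always forces. Hence

$$V((S,0),(T,0)_s)=g-\varepsilon(1-\varepsilon)(T_0-c)(f_s-f).$$

The system is solved by $f_s=f$, and its Jacobian in $(f_s)$ is diagonal and nonsingular. By the implicit function theorem, (6) has a solution $f_s=f+o(1)$, which we use from now on.

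Equation (6) holds for each state of the opponent. A player who otherwise follows the automaton therefore earns $V(r,s)$ however he chooses between forcing and executing after $(B,\hat A)$, even if that choice depends on his history.

### Step 4: The noiseless limit

Let $U(s)$ be the best-response value against an opponent in state $s$ at $(\nu,\delta)=(0,1)$. We claim that

$$U(S,k)=T_k,\qquad U(T,k)=S_k,\qquad U(I,0)<b.\tag{7}$$

With correct signals, a player can track the opponent's state. The Bellman equation has a unique solution, since each iteration ends the game with probability at least $\varepsilon^2$. We verify it for the first two formulas.

At counter $K$, preparing $A$ yields $a$, while $B$ yields $g$. Against $(S,k)$ with $k<K$, preparing $A$ yields $\varepsilon a+(1-\varepsilon)H$. Preparing $B$ yields $\varepsilon g+(1-\varepsilon)T_{k+1}$, because $T_{k+1}>b$ and $S_0=g$. The average of these two payoffs with weights $\varepsilon$ and $1-\varepsilon$ is $T_k$. By (3), the first is below $T_k$, so $B$ is strictly better.

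Against $(T,k)$, the same argument applies with $X$ and $S_k$. In this case the opponent vetoes $(B,B)$, and forcing it yields $b-\tau<g\le S_{k+1}$.

For the last formula, $U(I,K)=a$ and $U(I,k)\le F_X(\max\{b,U(I,k+1)\})$. Induction gives $U(I,k)\le\max\{F_X(b),S_k\}$, so $U(I,0)<b$. Finally, in the first iteration, $A$ yields $\varepsilon a+(1-\varepsilon)X<g$, while $B$ yields $\varepsilon g+(1-\varepsilon)b>g$.

We define the opponent's *matching state* as follows. It is $(S,k)$ for a player in $(T,k)$, and it is $(T,k)$ for a player in $(S,k)$ or $(I,k)$ with $k\ge0$. In the first iteration it is $(I,-1)$. Against the matching state, the following rules are strictly optimal in the limit.

- (R1) Prepare as the automaton prescribes.
- (R2) Execute after $(A,\hat A)$.
- (R3) Do not force after $(B,\hat B)$.
- (R4) After $(B,\hat B)$, execute in the first iteration, and revise in states $(T,k)$ with $k<N$.

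### Step 5: Beliefs

Call a private history *regular* if the player has obeyed (R1)–(R4) and has always revised after $(A,\hat B)$. His state is computed from his preparations and signals by the table in Step 2.

*At every regular history, the opponent is in the matching state with probability $1-O(\nu)$.* To see this, consider the last iteration.

- After $(A,\hat B)$, the player revised. Whatever the opponent prepared, he saw $\hat A$ and moved to $(S,0)$ with probability bounded away from zero. He saw $\hat B$ with probability $\nu$.
- After $(A,\hat A)$, the opponent must have revised. The event that he did so with $A$, and moved to $(T,0)$, has weight at least $\varepsilon p\nu$. The alternative has weight at most $\nu^2$.
- After $(B,\hat A)$, the event that the opponent prepared $A$ and revised has weight at least $\varepsilon p^2$. All other events require a false signal.
- After $(B,\hat B)$ in the first iteration, the opponent must have revised, so he is in $(T,0)$.
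- After $(B,\hat B)$ in a later iteration, a matching opponent stays matched with weight $(1-\varepsilon)p^2$, since at least one of the two players revises. All other events have weight $O(\nu)$.

The first four estimates do not depend on the prior belief, and the fifth is applied at most $K$ times in a row. This proves the claim.

Let $\sigma'$ be a pure strategy that is optimal against the automaton at every history. Since the game ends at a geometric rate, payoffs are continuous in the belief and the parameters, uniformly over strategies. The signals in (R2)–(R4) have probability bounded away from zero after the prescribed preparation. By Step 4, $\sigma'$ therefore obeys (R1)–(R4) at every regular history once $(\nu,\delta)$ is close to $(0,1)$.

We also need a bound for states that do not match.

**Lemma 2.** *Suppose that a player has counter $k$ at a regular history, and that his opponent is not tough and has counter $j\ne k$, where $0\le j,k\le N$. Then $\sigma'$ earns at most $Y_N+o(1)$, which is less than $b$.*

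*Proof.* Up to $o(1)$, we may ignore discounting and false signals in the next $K+1$ iterations. While both counters are below $K$, both players intend to prepare $B$. By (7), the payoff is then at most $F_H(\max\{b,v\})$, where $v$ bounds the payoff in the next iteration.

If $j>k$, the opponent reaches $K$ first. The player then earns at most $\varepsilon a+(1-\varepsilon)g<b$, and hence at most $F_H(b)$ in earlier iterations. If $j<k$, the player reaches $K$ first and then earns at most $Y_K$. Backward induction and (5) give the bound $Y_l$ at counters $l\ge N$, and $F_H(b)$ at lower counters. ∎

### Step 6: The remaining deviations

Let $\sigma''$ follow the automaton, except that after $(B,\hat A)$ it forces exactly when $\sigma'$ does after the same preparations and signals, and otherwise executes. By Step 3, $\sigma''$ earns $V$. We show that $\sigma'$ earns no more.

Run both strategies on the same random draws. The two plays have the same outcome unless they *split*. A split is the first iteration in which one of the following happens:

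- the player has prepared $B$, one strategy executes while the other revises, and the opponent executes;
- $\sigma'$ does not revise after $(A,\hat B)$.

The *loss* at a split is the continuation payoff of $\sigma''$ minus that of $\sigma'$. Conditioning on no earlier split reveals that the opponent revised whenever either strategy executed. This is the information of a regular history, so Step 5 applies to the conditional probabilities below. Given (R1)–(R4), there are four cases.

*Case 1: $\sigma'$ revises after $(B,\hat A)$.* With probability at least $\varepsilon p\nu$, the opponent prepared $A$ and executes after a false signal. He moves to $(S,0)$, so the loss is at least $d-T_0-o(1)>0$. If he prepared $B$ and executes after $\hat B$, he moves to $(I,0)$ or to a state covered by Lemma 2. The loss is then positive by (7) or by the lemma. The only other split requires two false signals and has probability at most $\nu^2$. The expected loss is positive.

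*Case 2: $\sigma'$ revises after $(B,\hat B)$, where the player is not tough and $0\le k<N$.* After a split, the player has counter $k+1$, and the opponent is not tough and has counter at most $N$. The two counters differ. Indeed, under $\sigma''$ and the automaton, a player enters $(S,0)$ or $(I,0)$ only after executing. Equal counters would mean that both players had executed in the same earlier iteration, which would have ended the game. Execution pays at least $b$, so the loss is positive by Lemma 2.

*Case 3: $\sigma'$ executes after $(B,\hat B)$, where $N\le k<K$.* Suppose that the opponent prepared $B$ and executes. He then moves to some $(S,j)$ with $j\le N<k+1$. He cannot remain in role $I$, since in that role his counter is at least $k$ and he revises after $\hat B$. Under $\sigma''$, the player keeps vetoing and reaches $K$ first, which yields $Y_{k+1}+o(1)$. The loss is

$$Y_{k+1}-b+o(1)>0.$$

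This event has probability at least a constant times $\nu$, because a matching opponent may see a false signal and execute. A split against $A$ requires two false signals. The expected loss is again positive.

*Case 4: $\sigma'$ executes or forces after $(A,\hat B)$ at counter $K$.* If the opponent prepared $B$ and sees $\hat A$, the loss is nonnegative. It is at least $T_0-c-o(1)$ if he does not force. The other splits have total probability at most $\nu+O(\nu^2)$, and $\sigma'$ gains at most $a$ on them.

It remains to show that this possible gain is outweighed. Treat the first iteration, in which only Case 1 can occur, on its own. Divide the later iterations into *spells*, with a new spell starting whenever the player's counter is zero. Within a spell there is just one path to counter $K$, along which he always has $(B,\hat B)$. If $\sigma'$ does not use Case 4 at the end of this path, the spell's expected loss is nonnegative.

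Suppose that it does. For each $j\in\{K-M,\dots,K-1\}$, let $k(j)\le K$ be the first counter from $j$ onward at which $\sigma'$ does not revise after $\hat B$. Let $G_j$ be the event that the opponent starts the spell in the matching state and that, through counter $k(j)$:

- neither player trembles;
- the only false signal is the opponent's at counter $j$;
- the opponent does not force.

These $M$ events are disjoint. Conditional on the start of the spell, each has probability at least

$$\nu(1-\varepsilon)^{2K+2}(1-f)^2(1-o(1)).$$

On $G_j$, the opponent executes at counter $j$ and moves to $(S,0)$. For the rest of the spell his counter is below $M\le N$, so he prepares $B$ and executes. The plays therefore split at $k(j)$. By Case 3 or Case 4, the loss is at least $Y_{K-M}-b-o(1)$.

All other splits have nonnegative loss, apart from the gain in Case 4 and events of probability $O(\nu^2)$. Since $\delta^K\to1$, the spell's expected discounted loss is at least

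$$\nu\Big[M(1-\varepsilon)^{2K+2}(1-f)^2(Y_{K-M}-b)-a-o(1)\Big],$$

which is positive by (4). Summing over spells shows that $\sigma'$ earns no more than $\sigma''$. The automaton is thus a best response to itself.

### Step 7: Sequential rationality

Given a player's own choices, every sequence of signals and revisions has positive probability, because the opponent may tremble and revise in every iteration. Bayes' rule therefore determines all beliefs, and these put no weight on a deviation by the opponent.

Histories without an own deviation have positive probability, so the automaton is optimal there. After a player's own deviation, replace it by an optimal continuation. This changes neither the outcome nor the opponent's incentives, and it yields a Perfect Bayesian Equilibrium.

In the first iteration, a player who does not tremble prepares $B$ and does not revise after either signal. This proves Proposition 3. ∎

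## Appendix B: The Equilibria in Proposition 4

*Part (i).* If $\tau\le d-b$, use the profile of Proposition 2(i), with both players revising at $(B,B)$ if they strictly prefer to. The same inequalities show that it is an equilibrium, and it is sincere.

If $d-b<\tau<\tau^\ast$, use the automaton of Appendix A with $\nu=0$ and $\delta$ near one, where $(f_s)$ solves (6). At $(B,B)$ during a countdown, the tough player revises, which is sincere because $T_{k+1}>b$. Let the soft player choose sincerely there, which does not affect payoffs.

At $(A,A)$, and at $(B,B)$ in the first iteration or at counter $K$, both players execute. If someone revises instead, he moves to $(S,0)$ and his opponent to $(T,0)$. If both revise, Player 1 becomes soft. Such a veto yields $g<b$, so executing is optimal and sincere. At a mismatch, the prescribed choices are sincere because $d>g$ and $T_0>c$. All other incentives follow from Steps 3 and 4.

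*Part (ii).* Here $g>m$. Let both players prepare $B$ and force against $A$. At $(B,B)$, each forces with probability $\beta$ and otherwise revises. A player who prepared $A$ acts like a trembler. Let $W(\beta)$ be the resulting payoff. As $\delta\to1$,

$$W(0)\to\frac{m+(1-\varepsilon)g}{2-\varepsilon}\in(m,g).$$

If $\delta W(0)\ge b-\tau$, take $\beta=0$. Otherwise, by continuity, there is a $\beta\in(0,1)$ with $\beta b+(1-\beta)\delta W(\beta)=b-\tau$.

In both cases the choice at $(B,B)$ is optimal, since executing and revising are equivalent there. It yields $\max\{\delta W(0),b-\tau\}$, which lies in $(m,g)$ for $\delta$ near one. Hence preparing $B$ is better than preparing $A$, which yields $m$. Moreover $W(\beta)<g$, so forcing a mismatch is optimal. Play ends in $(A,A)$ with probability at most $\varepsilon/(2-\varepsilon)$. ∎
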